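# Universal Fair Worker Selection: Deterministic Schedules of Quasi-Polynomial Period for All Monotone Submodular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server selects $k$ of $n$ workers per round, each worker with a prescribed frequency. We ask whether one deterministic schedule, built without seeing the utility, can be good for every monotone submodular utility at once. For rational frequencies with common denominator $Q$ and any fixed $\varepsilon>0$, we construct a periodic schedule that keeps every worker less than one selection away from its share at all times. For every such utility, it earns at least $1-1/e-\varepsilon$ of the best value attainable with the same frequencies. The period and the construction time are polynomial in $nQ$ when the nonzero frequencies are bounded below by a constant, and quasi-polynomial in $nQ$ in general. A quasi-polynomial period is also necessary: for equal frequencies and $k=\sqrt n$, any constant ratio requires $n^{\Omega(\log n/\log\log n)}$ distinct worker sets. The method also evaluates the multilinear extension of any nonnegative submodular function within a factor $1\pm\varepsilon$, deterministically and non-adaptively. It uses polynomially many queries when $\varepsilon$ is fixed and the fractional coordinates are bounded away from $0$ and $1$.

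## I. Introduction

A Federated Learning (FL) server can involve only a few workers in each training task. The accuracy obtained from a set of workers has diminishing returns, and workers who are seldom selected have little reason to stay. Li, Liu and Ji [1] captured this in the problem of multi-round monotone submodular maximization with cardinality and fairness constraints (MMSM-CF). The server maximizes the time-average of a submodular utility $f$ while selecting each worker $u$ in at least a fraction $r_u$ of the rounds.

They gave two kinds of algorithms. FairCG1 computes a vector $\mathbf y$ of selection frequencies and rounds it afresh at random in each round. It achieves the ratio $1-1/e$, but is fair only in the long run. FairDG is deterministic and, for equal requirements, fair in every round, but its utility was left open. So was the case in which $f$ is unknown.

These questions meet when the requirements use the whole capacity, that is, when $\sum_u r_u=k$. Then $\mathbf y=\mathbf r$ is forced, so FairCG1 does not need to know $f$, and its guarantee comes entirely from randomness. For equal requirements FairDG does not look at $f$ either. It becomes a round robin, which can lose a factor $\sqrt n$. Is there a fixed rota that is as fair as a round robin and as good as random selection for *every* utility? Such a rota could be published and audited in advance, and would need no learning.

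Sampling a schedule once and freezing it does not work. With high probability, even an exponentially long random schedule is bad for some submodular utility (Proposition 1). We show that a much shorter structured schedule succeeds. The contributions are the following.

- **A universal fair schedule.** For frequencies $\mathbf y$ that sum to $k$ and have common denominator $Q$, the algorithm FairGR builds a periodic schedule without querying $f$. By round $t$, it has selected worker $u$ either $\lfloor y_ut\rfloor$ or $\lceil y_ut\rceil$ times. For every monotone submodular $f$, its average utility is at least $(1-\varepsilon)F(\mathbf y)$, where $F$ is the multilinear extension. When $\sum_u r_u=k$, this is a $(1-1/e-\varepsilon)$-approximation for MMSM-CF. For fixed $\varepsilon$, the period is polynomial in $nQ$ if the nonzero frequencies are bounded below, and is always quasi-polynomial in $nQ$.

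- **Deterministic evaluation of the multilinear extension.** For a point $\mathbf p$, we construct one list of sets on which the average of every nonnegative submodular function, monotone or not, is $(1\pm\varepsilon)F(\mathbf p)$. The list has polynomial size if $\varepsilon$ is fixed and the fractional coordinates of $\mathbf p$ are bounded away from $0$ and $1$. In this regime, submodular functions therefore have a pseudorandom generator with seed length $O(\log n)$.

- **A quasi-polynomial lower bound.** For equal requirements $1/q$ and $n=kq$, a schedule with a constant ratio for all utilities must use $q^{\Omega(\min\{k,\ \log q/\log\log q\})}$ distinct sets. Hence the polynomial bounds above cannot extend to all frequencies.

Section II reviews earlier work, and Section III gives the model. Section IV presents the constructions, and Section V the lower bound. Section VI concludes. The proofs are in the Appendix.

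## II. Related Work

**Fair Multi-round Selection:** The model and the benchmark come from [1]. Schedules that keep each worker within one unit of its share are the proportionate-fair schedules of Baruah et al. [2]. Their existence follows from flow integrality, and it extends to matroids [3]. These results do not involve a utility. Papadigenopoulos and Caramanis [4] give a randomized, utility-oblivious $(1-1/e)$-approximation for a related problem with blocking constraints. Rounding along cycles is due to Gandhi et al. [5], and we use the bit-by-bit form of Doerr et al. [6]. Our contribution to the rounding is the choice of signs for the cycles.

**Deterministic Submodular Maximization:** Continuous greedy [7] evaluates the multilinear extension by sampling. Buchbinder and Feldman obtained deterministic algorithms by avoiding this evaluation, through local search [8] and through a different extension [9]. Their algorithms query $f$ adaptively, and their output depends on $f$. We know of no earlier deterministic method that evaluates $F(\frac12\mathbf 1)$ to arbitrary constant relative accuracy with polynomially many value queries.

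**Limited Randomness:** Independent selection is within $1-1/e$ of any distribution with the same marginals [10], [11]. Pairwise independence is not a substitute [12]; see [13] for recent work on correlation gaps under restricted independence. Balcan and Harvey [14] construct matroids in which many nearly disjoint sets all have low rank. Proposition 1 is an application of their construction.

**Sources of the Techniques:** The Gaussian comparison that we use is the supermodular form of Slepian's inequality [15], [16]. The closest technical precedent is the generator of Chattopadhyay, Hatami, Lovett and Tal [17]. They use low-dimensional Gaussians with small correlations to fool function classes with small second-level Fourier mass, with a seed polylogarithmic in $n$. Here, convexity of the Lovász extension [18] lets us keep only a constant number of bits per Gaussian coordinate, which gives polynomial size. The lower bound is inspired by the approximate submodularity of Kolmogorov complexity [19] and by the conditionally independent copies of Zhang and Yeung [20].

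## III. System Model and Problem Formulation

Let $\mathcal N$ be a set of $n\ge2$ workers. A *utility* is a monotone submodular function $f:2^{\mathcal N}\to\mathbb R_+$ with $f(\emptyset)=0$. A *schedule* is a sequence $S_1,S_2,\dots$ of sets of at most $k$ workers. Let $N_{u,t}$ be the number of times that $u$ is selected in the first $t$ rounds. Logarithms are to base 2.

A requirement vector $\mathbf r\in[0,1]^{\mathcal N}$ is feasible if $\sum_u r_u\le k$. We call it *tight* if equality holds. As in [1], a schedule is *1-fair* if $N_{u,t}\ge r_ut-1$ for all $u$ and $t$. The benchmark is the best time-average utility under long-term fairness alone. By [1, Lemma 1], it equals

$$U_{\rm opt}=\max\big\{\mathbb E f(S):\ |S|\le k,\ \ \mathbb P(u\in S)\ge r_u\text{ for all }u\big\},$$

where the maximum is over random sets $S$.

**Definition 1.** A periodic schedule is *$\alpha$-universal* for $\mathbf r$ if, for every utility $f$, its average utility over a period is at least $\alpha U_{\rm opt}$.

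The *multilinear extension* $F(\mathbf x)$ is the expected value of $f$ on a set that contains each $u$ independently with probability $x_u$. The *Lovász extension* is $\hat f(\mathbf x)=\mathbb E f(\{u:x_u>\vartheta\})$, where $\vartheta$ is uniform on $[0,1]$. We use four standard facts about a submodular function $f$.

- **(F1)** The second partial derivatives of $F$ are nonpositive, so $F$ is concave along nonnegative directions. If $f$ is monotone, so is $F$ [7].
- **(F2)** If $f$ is a utility and the random set $S$ has marginals $\mathbf x$, then $F(\mathbf x)\ge(1-1/e)\,\mathbb Ef(S)$ [10], [11].
- **(F3)** The function $\hat f$ is convex [18].
- **(F4)** If $f\ge0$, then $\max_Sf(S)\le4F(\frac12\mathbf 1)$ [21].

Two natural candidates fail to be universal. Take $n=kq$ and $r_u=1/q$ for all $u$, where $q$ is an integer.

The first candidate is FairDG. On this instance at least $k$ workers always have nonnegative debt, so FairDG selects by debt alone. With ties broken by index, it cycles through $q$ fixed groups of size $k$. Let $f(S)$ be the number of groups that $S$ meets. Then FairDG earns $1$ per round, while $U_{\rm opt}=\min\{k,q\}$.

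The second candidate is a long random schedule.

**Proposition 1.** *Fix $q$ and let $k\to\infty$. Draw $T\le e^{k/(7q)}$ independent uniform $k$-subsets $S_1,\dots,S_T$ of $\mathcal N$. With probability $1-o(1)$, there is a nonzero utility with $f(S_t)\le(4+o(1))\,U_{\rm opt}/\sqrt q$ for every $t$.*

## IV. Universal Schedules with Short-Term Fairness Guarantees

We first build a small sample space that can replace independent coin flips inside a submodular function. We then use it to round a fractional schedule.

### A. A Small Gaussian Sample

Fix an integer $K\ge2$ and a number $\delta\le1/4$ such that $1/\delta$ is an integer. The construction has three steps.

1. Choose unit vectors $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^d$, with $d=O(\delta^{-2}\log K)$, such that $0\le\langle\mathbf v_c,\mathbf v_{c'}\rangle\le\delta$ for $c\ne c'$.
2. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$. Define $\boldsymbol\xi$ by rounding each coordinate of $\mathbf g$, independently and without bias, to one of the two nearest multiples of $\delta^2$.
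3. Choose a list of grid points, with repetitions allowed, whose uniform distribution is within total variation distance $\delta$ of the law of $\boldsymbol\xi$.

Let $\mathcal Z(K,\delta)$ be the list of the vectors $(\langle\mathbf v_c,\boldsymbol\zeta\rangle)_{c\le K}$, where $\boldsymbol\zeta$ runs over the list in Step 3.

**Lemma 1.** *The list $\mathcal Z(K,\delta)$ can be constructed deterministically, with length and running time $K^{O(\delta^{-2}\log(1/\delta))}$.*

The analysis rests on two consequences of submodularity. The first is known [15], [16]. It says that for thresholded Gaussians, bounds on pairwise correlations suffice to compare the expectations of all submodular functions.

**Lemma 2.** *Let $h$ be submodular on a finite set $O$. Let $\mathbf X,\mathbf X'\in\mathbb R^O$ be centered Gaussian vectors with $\mathbb EX_i^2=\mathbb E(X'_i)^2>0$ and $\mathbb EX_iX_j\le\mathbb EX'_iX'_j$ for all $i,j$. Then, for every real $\theta$,*

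$$\mathbb Eh(\{i:X_i>\theta\})\ge\mathbb Eh(\{i:X'_i>\theta\}).$$

The second consequence justifies the coarse grid. Rounding $\mathbf g$ may move some of the $K$ inner products a long way. It is enough that each one moves little in expectation, so no union bound over the coordinates is needed.

**Lemma 3.** *Let $h:2^O\to[0,M]$ be submodular. Put $\Lambda(\mathbf z)=\mathbb E_\theta\,h(\{i:z_i>\theta\})$, where $\theta$ is uniform on $[0,\delta]$. If $\mathbf z$ is fixed and the random vector $\mathbf X$ satisfies $\mathbb E|X_i-z_i|\le\beta$ for every $i$, then*

$$\mathbb E\Lambda(\mathbf X)\ge\Lambda(\mathbf z)-2M\beta/\delta.$$

Call a pair $(c,s)\in\{1,\dots,K\}\times\{\pm1\}$ a *literal*. Lemmas 2 and 3 give the main property of the sample.

**Lemma 4.** *Let $O$ be a set of literals, and let $h:2^O\to[0,M]$ be submodular with multilinear extension $H$. Put $\varphi(\tau)=H(\frac{1+\tau}2\mathbf 1)$ for $\tau\in[-1,1]$. Draw $\mathbf Z$ uniformly from $\mathcal Z(K,\delta)$, draw $\theta$ independently and uniformly from $[0,\delta]$, and let $A=\{(c,s)\in O:sZ_c>\theta\}$.*

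*(a) There is a random variable $\tau\in[-1,1]$ with $|\mathbb E\tau|\le\delta$ and $\mathbb E\tau^2\le2\delta$ such that*

$$\mathbb Eh(A)\ge\mathbb E\varphi(\tau)-2\delta M.$$

*(b) If every literal in $O$ has $s=+1$, then*

$$\mathbb Eh(A)\le\max_{|\tau|\le\delta}\varphi(\tau)+4\delta M.$$

### B. FairGR

#### 1) Algorithm Design

The input is a number $\varepsilon\in(0,1)$ and a vector $\mathbf y\in[0,1]^{\mathcal N}$ such that

$$\sum_uy_u=k,\qquad Q\mathbf y\in\mathbb Z^{\mathcal N},\qquad y_u\ge1/q\ \text{ whenever }y_u>0.\tag{1}$$

Here $Q$ is a positive integer, and one can always take $q\le Q$.

We represent a fractional schedule of $Q$ rounds as a flow. The network has a node $t$ for each round $t\le Q$, and a node $(u,t)$ for each worker and round.

- The *selection arc* $t\to(u,t)$ carries a flow $x_{u,t}\in[0,1]$.
- For $t<Q$, the *counting arc* $(u,t)\to(u,t+1)$ carries a flow between $\lfloor y_ut\rfloor$ and $\lceil y_ut\rceil$.
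- Each node $t$ supplies $k$ units, and each node $(u,Q)$ absorbs $Qy_u$ units. Flow is conserved at all other nodes.

The counting arc leaving $(u,t)$ therefore carries $x_{u,1}+\dots+x_{u,t}$. Setting $x_{u,t}=y_u$ gives a feasible flow. An integral feasible flow describes a schedule of $Q$ rounds, which we call a *frame*.

**Algorithm 1: Fair Gaussian Rounding (FairGR)**

1. Set $\gamma=\varepsilon/3$, $L=\lceil\log(q/\gamma)\rceil$ and $\delta=1/\lceil20L/\gamma^2\rceil$. Construct $\mathcal Z=\mathcal Z(nQ,\delta)$.
2. Round the flow $x_{u,t}=y_u$ to a feasible flow $x^{(L)}$ whose values are multiples of $2^{-L}$, changing each arc by less than $2^{-L}$.
3. For every tuple $(\mathbf Z^{(L)},\dots,\mathbf Z^{(1)})\in\mathcal Z^L$, obtain a frame $x^{(0)}$ by doing the following for $j=L,\dots,1$.
   - Take the arcs on which $x^{(j)}$ is an odd multiple of $2^{-j}$. Ignoring directions, partition them into simple cycles. Number and orient these cycles. All of this is done by a fixed rule that depends only on $x^{(j)}$.
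   - Push $2^{-j}$ units around cycle $c$, forwards if $Z^{(j)}_c>0$ and backwards otherwise. Call the resulting flow $x^{(j-1)}$.
4. Concatenate the $|\mathcal Z|^L$ frames, and repeat the resulting sequence forever.

#### 2) Performance of FairGR

Fairness holds whichever way the cycles are pushed.

**Theorem 1.** *Under (1), FairGR is well defined and selects exactly $k$ workers in every round. For all $u$ and $t$,*

$$\lfloor y_ut\rfloor\le N_{u,t}\le\lceil y_ut\rceil.$$

*In particular, it is 1-fair for every requirement $\mathbf r\le\mathbf y$.*

The Gaussian choice of directions gives the utility guarantee, which is the main result.

**Theorem 2.** *Assume (1). For every utility $f$ and every position $t\le Q$, the average over all frames of the utility at position $t$ is at least $(1-\varepsilon)F(\mathbf y)$. Hence the schedule, whose period is $P=Q|\mathcal Z|^L$, satisfies*

$$\frac1P\sum_{t=1}^Pf(S_t)\ge(1-\varepsilon)F(\mathbf y)\qquad\text{for all utilities }f.$$

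The proof looks at one round and one level of the rounding. A simple cycle through a round node raises one selection arc and lowers another. Different workers in that round therefore correspond to different literals, and Lemma 4 applies. After a slight smoothing of $F$, each level loses at most a fraction $\gamma/L$ of the value.

**Corollary 1.** *If $\mathbf r$ is tight and rational, then FairGR with $\mathbf y=\mathbf r$ is 1-fair and $(1-1/e-\varepsilon)$-universal. It uses no randomness and no value queries.*

*Proof.* Since $\sum_ur_u=k$, every random set admitted in the definition of $U_{\rm opt}$ has marginals exactly $\mathbf r$. Apply (F2) and Theorems 1 and 2. ∎

**Remark (the constant).** No period allows a constant better than $1-1/e$. Let $n=kq$ and $r_u=1/q$. Split the workers uniformly at random into $k$ parts of size $q$, and let $f(S)$ count the parts that $S$ meets. Then $U_{\rm opt}=k$. Any fixed $k$-set has expected utility $k\big(1-\binom{n-k}q/\binom nq\big)$, which is $(1-1/e+o(1))k$ as $k,q\to\infty$.

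**Remark (requirements with slack).** If $\mathbf r$ is not tight, good frequencies depend on $f$, as the case $\mathbf r=\mathbf 0$ shows. One can obtain them from the first step of FairCG1, which does use queries and sampling. It averages $n^2$ vertices of the polytope $\{\mathbf r\le\mathbf y\le\mathbf 1,\ \sum_uy_u=k\}$ and gives $F(\mathbf y)\ge(1-1/e)U_{\rm opt}$, up to discretization and sampling error [1]. If $\mathbf r$ has denominator $Q$, then $\mathbf y$ has denominator $n^2Q$. FairGR turns this vector into a periodic 1-fair schedule and loses only a further factor $1-\varepsilon$.

### C. Complexity of FairGR

By Lemma 1, the period and the construction time are

$$(nQ)^{O(\varepsilon^{-4}L^3\log(L/\varepsilon))},\qquad L=\lceil\log(3q/\varepsilon)\rceil.\tag{2}$$

This is polynomial in $nQ$ for fixed $q$ and $\varepsilon$. Since we may take $q\le Q$, it is quasi-polynomial in $nQ$ for fixed $\varepsilon$. Some dependence on $Q$ is unavoidable, because the period of any schedule with frequencies $\mathbf y$ is a common denominator of $\mathbf y$.

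### D. Deterministic Evaluation of the Multilinear Extension

Without the scheduling constraints, the same sample gives a two-sided estimate, and monotonicity is not needed.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $q\ge2$, and put $L=\lceil\log(16q/\varepsilon)\rceil$. Suppose that every coordinate of $\mathbf p$ lies in $\{0,1\}\cup[1/q,1-1/q]$. One can deterministically construct sets $R_1,\dots,R_m$, with $m$ and the running time bounded by $n^{O(\varepsilon^{-4}L^5\log(L/\varepsilon))}$, such that every nonnegative submodular $f$ satisfies*

$$(1-\varepsilon)F(\mathbf p)\le\frac1m\sum_{i=1}^mf(R_i)\le(1+\varepsilon)F(\mathbf p).$$

For example, take $\mathbf p=\frac12\mathbf 1$ and fix $\varepsilon$. By (F4), a single list of polynomial size contains a $(1/4-\varepsilon)$-approximate maximizer of every nonnegative submodular function.

## V. A Lower Bound for Small Fairness Requirements

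The exponent in (2) grows as the frequencies shrink. It must grow, even if fairness is ignored and the sets may be given arbitrary weights.

**Theorem 4.** *For every $\alpha\in(0,1]$ there is a $q_0$ with the following property. Let $q\ge q_0$ be an integer, let $n=kq$, and let $r_u=1/q$ for all $u$. Suppose that a random set $S$ takes at most $m$ values, has $\mathbb E|S|\le2k$, and satisfies $\mathbb Ef(S)\ge\alpha U_{\rm opt}$ for every utility $f$. Then*

$$\log(9m)\ge\frac\alpha4\,\log q\cdot\min\Big\{k,\ \frac{\alpha^2\log q}{300\log\log q}\Big\}.$$

The proof builds a utility that behaves like the number of bits needed to describe a set to someone who knows the schedule. A scheduled set needs about $\log m$ bits, whereas a typical fair set needs many more. Description length is only approximately submodular, so we correct it with a concave function of the cardinality.

**Remark.** Take $k=q=\sqrt n$ and any fixed $\alpha\in(0,1-1/e)$. By Corollary 1, (2) and Theorem 4, the shortest period of a 1-fair $\alpha$-universal schedule lies between

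$$n^{\Omega(\log n/\log\log n)}\qquad\text{and}\qquad n^{O(\log^3n\,\log\log n)}.$$

For fixed $\varepsilon<1$, the lower bound also applies to any list with the guarantee of Theorem 3 at $\mathbf p=\frac1q\mathbf 1$. Indeed, the utility $f(S)=|S|$ shows that its sets have average size at most $2k$, and (F2) supplies a constant $\alpha$.

## VI. Conclusion

Once rational selection frequencies are fixed, the guarantee of randomized rounding can be recovered, up to a factor $1-\varepsilon$, by one deterministic schedule. This schedule is fair in every round and serves all utilities. For fixed $\varepsilon$, a period polynomial in $nQ$ suffices when the nonzero frequencies are bounded below. In general, a quasi-polynomial period is sufficient and can be necessary.

The exponents are large, so the results establish what is possible rather than a practical rota. It remains open to find the best dependence on $\varepsilon$, and to close the gap between the two bounds in Section V. Theorem 4 also leaves open whether deterministic *adaptive* queries can evaluate the multilinear extension at every point in polynomial time, for fixed $\varepsilon$.

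## Appendix

### A. Proof of Lemma 1

Let $a=\lceil4\ln(2K)/\delta\rceil$ and $d'=2a/\delta$. By Hoeffding's inequality, the fraction of vectors in $\{\pm1\}^{d'}$ whose inner product with a given sign vector exceeds $a$ in absolute value is at most

$$2e^{-a^2/(2d')}=2e^{-a\delta/4}\le1/K.$$

Greedy search therefore finds $K$ sign vectors with pairwise inner products in $[-a,a]$, in time $2^{d'}\mathrm{poly}(K,d')$. Append $a$ coordinates equal to $1$ to each vector, and normalize. The dimension is $d=d'+a=O(\delta^{-2}\log K)$, and the inner products lie in $[0,2a/d]\subseteq[0,\delta]$.

Since $\mathbb E\|\boldsymbol\xi\|_1\le2d$, Markov's inequality gives $\|\boldsymbol\xi\|_1\le4d/\delta$ with probability at least $1-\delta/2$. The number of points of $(\delta^2\mathbb Z)^d$ in this ball is

$$J\le2^d\binom{4d\delta^{-3}+d}{d}\le\big(2e(1+4\delta^{-3})\big)^d=\delta^{-O(d)}.$$

Conditioning on the ball changes the law of $\boldsymbol\xi$ by at most $\delta/2$ in total variation.

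The probability of a grid point is a product of $d$ one-dimensional integrals of the form $\mathbb E\max\{0,1-|g_1/\delta^2-i|\}$, with $i\in\mathbb Z$. These can be computed to accuracy $1/\mathrm{poly}(J)$ in time $\mathrm{poly}(J)$. Let $m_0=\lceil4J/\delta\rceil$. Approximate the conditional probabilities by nonnegative multiples of $1/m_0$ that sum to one, each with error at most $2/m_0$. This adds at most $J/m_0\le\delta/4$ to the distance, and gives a list of length $m_0$. ∎

### B. Proof of Lemma 2

Let $H$ be the multilinear extension of $h$. Let $\chi:\mathbb R\to(0,1)$ be an increasing logistic function centered at $\theta$, and put $\Psi(\mathbf z)=H\big((\chi(z_i))_{i\in O}\big)$. By (F1), $\partial_i\partial_j\Psi\le0$ for $i\ne j$.

Take $\mathbf X$ and $\mathbf X'$ independent, and let $\mathbf X_s=\sqrt{1-s}\,\mathbf X+\sqrt s\,\mathbf X'$. Gaussian integration by parts gives

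$$\frac{d}{ds}\mathbb E\Psi(\mathbf X_s)=\frac12\sum_{i\ne j}\big(\mathbb EX_i'X_j'-\mathbb EX_iX_j\big)\,\mathbb E\,\partial_i\partial_j\Psi(\mathbf X_s)\le0.$$

The diagonal terms vanish because the variances agree. Hence $\mathbb E\Psi(\mathbf X)\ge\mathbb E\Psi(\mathbf X')$. Now let the slope of $\chi$ tend to infinity. Almost surely no coordinate equals $\theta$, so dominated convergence gives the claim. ∎

### C. Proof of Lemma 3

We first show that $\hat h$ is $2M$-Lipschitz in the maximum norm. The function $\hat h$ is continuous, and it is affine on each region where the order of the coordinates is fixed. Its gradient $\mathbf a$ on such a region lists the marginal values of the elements when they are added in decreasing order of their coordinates.

Let $B=\{i:a_i>0\}$. Submodularity gives $\sum_{i\in B}a_i\le h(B)-h(\emptyset)\le M$. Since $\sum_ia_i=h(O)-h(\emptyset)$, it also gives $\sum_{i\notin B}a_i\ge h(O)-h(B)\ge-M$. Thus $\|\mathbf a\|_1\le2M$, as required.

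Let $\pi(z)=\min\{1,\max\{0,z/\delta\}\}$, applied coordinatewise. Then $\Lambda(\mathbf z)=\hat h(\pi(\mathbf z))$, and $\|\mathbb E\pi(\mathbf X)-\pi(\mathbf z)\|_\infty\le\beta/\delta$. By (F3) and Jensen's inequality,

$$\mathbb E\Lambda(\mathbf X)\ge\hat h(\mathbb E\pi(\mathbf X))\ge\Lambda(\mathbf z)-2M\beta/\delta.\qquad∎$$

### D. Proof of Lemma 4

Let $V$ be the matrix whose row for the literal $(c,s)\in O$ is $s\mathbf v_c$. Its rows are unit vectors. Two distinct rows have inner product at most $\delta$; for two literals with the same $c$, the inner product is $-1$. With $\Lambda$ as in Lemma 3, Step 3 of the construction gives

$$|\mathbb Eh(A)-\mathbb E\Lambda(V\boldsymbol\xi)|\le\delta M.\tag{3}$$

**(a)** Given $\mathbf g$, the coordinates of $\boldsymbol\xi-\mathbf g$ are independent, with mean zero and variance at most $\delta^4/4$. Each coordinate of $V(\boldsymbol\xi-\mathbf g)$ therefore has conditional expected absolute value at most $\delta^2/2$. Applying Lemma 3 for each $\mathbf g$ gives

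$$\mathbb E\Lambda(V\boldsymbol\xi)\ge\mathbb E\Lambda(V\mathbf g)-\delta M.\tag{4}$$

Let $X'_i=\sqrt\delta\,G_0+\sqrt{1-\delta}\,G_i$ for $i\in O$, where $G_0$ and the $G_i$ are independent standard Gaussians. All correlations of $\mathbf X'$ equal $\delta$. Lemma 2 therefore gives $\mathbb E\Lambda(V\mathbf g)\ge\mathbb E\Lambda(\mathbf X')$.

Given $G_0$ and $\theta$, the events $X_i'>\theta$ are independent. Each has probability $(1+\tau)/2$, where

$$\tau=\rho(\sqrt\delta\,G_0-\theta),\qquad\rho(x)=2\Phi\big(x/\sqrt{1-\delta}\big)-1,$$

and $\Phi$ is the standard normal distribution function. Hence $\mathbb E\Lambda(\mathbf X')=\mathbb E\varphi(\tau)$.

The function $\rho$ is odd, and it is 1-Lipschitz because $\delta\le1/4$. Therefore $|\mathbb E\tau|\le\mathbb E\theta\le\delta$ and $\mathbb E\tau^2\le\delta+\mathbb E\theta^2\le2\delta$. Together with (3) and (4), this proves (a).

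**(b)** We add mean-zero noise to $\boldsymbol\xi$ so that it becomes Gaussian again. Given $(\mathbf g,\boldsymbol\xi)$, draw independent signs $\sigma_i\in\{\pm1\}$ with means $(\xi_i-g_i)/\delta^2$. Let $\mathbf g'$ be an independent standard Gaussian vector, and set

$$\tilde g_i=g_i+\delta^2\sqrt{\pi/2}\;\sigma_i|g_i'|.$$

Given $\mathbf g$ alone, the signs are independent and unbiased. So $(\sigma_i|g_i'|)_i$ is a standard Gaussian vector independent of $\mathbf g$. It follows that the coordinates of $\tilde{\mathbf g}$ are independent centered Gaussians with variance $\nu^2=1+\pi\delta^4/2$.

Given $(\mathbf g,\boldsymbol\xi)$, the coordinates of $\tilde{\mathbf g}-\boldsymbol\xi$ are independent. They have mean zero, since $\mathbb E|g_i'|=\sqrt{2/\pi}$, and variance at most $\pi\delta^4/2$. Lemma 3 with $\beta=\delta^2\sqrt{\pi/2}$ gives

$$\mathbb E\Lambda(V\boldsymbol\xi)\le\mathbb E\Lambda(V\tilde{\mathbf g})+3\delta M.$$

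All literals are positive, so the correlations of $V\tilde{\mathbf g}$ are nonnegative. Comparing with independent coordinates through Lemma 2 gives

$$\mathbb E\Lambda(V\tilde{\mathbf g})\le\mathbb E_\theta\,\varphi\big(2\Phi(-\theta/\nu)-1\big).$$

The argument of $\varphi$ has absolute value at most $\delta$. Together with (3), this proves (b). ∎

### E. Proof of Theorem 1

Multiply the initial flow and all supplies and demands by $2^L$. By flow integrality, there is an integral flow with the same supplies and demands that rounds every arc up or down. Dividing it by $2^L$ gives $x^{(L)}$. This flow is feasible because all arc bounds are integers.

Suppose that $x^{(j)}$ is feasible and has values in $2^{-j}\mathbb Z$, where $j\ge1$. At every node, the net outflow of $2^jx^{(j)}$ is an even integer. So every node meets an even number of odd arcs, and these arcs split into simple cycles. The network has fewer than $2nQ$ arcs, so there are fewer than $nQ$ cycles. Each cycle thus has its own coordinate of $\mathbf Z^{(j)}$.

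Pushing flow around cycles preserves all supplies and demands. It moves each odd arc to a neighbouring multiple of $2^{-(j-1)}$, so it crosses no integer bound. Hence $x^{(j-1)}$ is feasible and has values in $2^{-(j-1)}\mathbb Z$.

By induction, $x^{(0)}$ is a frame. It selects $k$ workers per round, and its counting arcs give the claimed bounds for $t<Q$. Every frame selects $u$ exactly $Qy_u$ times, so the bounds persist under concatenation. ∎

### F. Proof of Theorem 2

**Smoothing.** Define

$$\tilde F(\mathbf x)=\frac1\gamma\int_{1-\gamma}^1F(\lambda\mathbf x)\,d\lambda.$$

This function is multilinear, nonnegative and monotone, and its second partial derivatives are nonpositive. By (F1), $F(\lambda\mathbf x)\ge\lambda F(\mathbf x)$ for $\lambda\in[0,1]$. Hence

$$(1-\gamma)F\le\tilde F\le F.\tag{5}$$

Fix $\mathbf z\in[0,1]^{\mathcal N}$ and put $\psi(\lambda)=F(\lambda\mathbf z)$. This function is concave and nondecreasing, with $\psi(0)=0$. Therefore

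$$-\mathbf z^{\mathsf T}\nabla^2\tilde F(\mathbf z)\,\mathbf z=-\frac1\gamma\int_{1-\gamma}^1\lambda^2\psi''(\lambda)\,d\lambda\le\frac{\psi'(1-\gamma)}\gamma\le\frac{\psi(1-\gamma)}{\gamma(1-\gamma)}\le\frac2\gamma\tilde F(\mathbf z).\tag{6}$$

**One level.** Averaging over the frames is the same as drawing $\mathbf Z^{(L)},\dots,\mathbf Z^{(1)}$ independently and uniformly from $\mathcal Z$. Fix a position $t$, and write $\mathbf x^{(j)}=(x^{(j)}_{u,t})_{u\in\mathcal N}$. We claim that

$$\mathbb E\big[\tilde F(\mathbf x^{(j-1)})\ \big|\ \mathbf Z^{(L)},\dots,\mathbf Z^{(j+1)}\big]\ge(1-20\delta/\gamma)\,\tilde F(\mathbf x^{(j)}).\tag{7}$$

The conditioning fixes the flow $x^{(j)}$ and its cycles. Write $\mathbf x=\mathbf x^{(j)}$. Let $O$ be the set of workers whose selection arc in round $t$ is odd, and let $\mathbf w=2^{-j}\mathbf 1_O$. Then $\mathbf w\le\mathbf x\le\mathbf 1-\mathbf w$.

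Give each $u\in O$ the literal $(c_u,s_u)$. Here $c_u$ is the cycle that contains its selection arc, and $s_u=+1$ exactly when the cycle traverses this arc in the arc's own direction. A simple cycle through node $t$ uses exactly two arcs at $t$. Both point away from $t$, so they receive opposite signs. Distinct workers therefore have distinct literals, and we may identify $O$ with a set of literals.

For $A\subseteq O$, put

$$h(A)=\tilde F(\mathbf x-\mathbf w+2^{1-j}\mathbf 1_A).$$

This function is nonnegative, monotone and submodular. By multilinearity, the function $\varphi$ of Lemma 4 is $\varphi(\tau)=\tilde F(\mathbf x+\tau\mathbf w)$. It is nonnegative, nondecreasing and concave on $[-1,1]$. Consequently,

$$0\le\varphi'(0)\le\varphi(0),\qquad\max h=\varphi(1)\le2\varphi(0).\tag{8}$$

If $s_uZ^{(j)}_{c_u}>\theta\ge0$, the algorithm raises the arc of $u$. So the set of raised workers contains the set $A$ of Lemma 4. By the monotonicity of $h$, Lemma 4(a) and (8), the left side of (7) is at least

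$$\mathbb E\varphi(\tau)-4\delta\varphi(0).\tag{9}$$

Next we bound the curvature of $\varphi$. For $|\tau|\le1/2$, the point $\mathbf z=\mathbf x+\tau\mathbf w$ satisfies $\mathbf w\le2\mathbf z$. Every entry of $-\nabla^2\tilde F$ is nonnegative, so (6) and (8) give

$$-\varphi''(\tau)\le-4\,\mathbf z^{\mathsf T}\nabla^2\tilde F(\mathbf z)\,\mathbf z\le\frac8\gamma\varphi(\tau)\le\frac{16}\gamma\varphi(0).$$

Taylor's theorem now gives, for $|\tau|\le1/2$,

$$\varphi(\tau)\ge\varphi(0)+\tau\varphi'(0)-\frac{8\tau^2}\gamma\varphi(0).$$

This also holds for $1/2<|\tau|\le1$, because the right side is then nonpositive by (8). Take expectations, using $|\mathbb E\tau|\le\delta$ and $\mathbb E\tau^2\le2\delta$. The quantity (9) is at least

$$(1-5\delta-16\delta/\gamma)\,\varphi(0)\ge(1-20\delta/\gamma)\,\varphi(0).$$

This proves (7).

**All levels.** We have $20\delta/\gamma\le\gamma/L$. Iterating (7) and using (5),

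$$\mathbb EF(\mathbf x^{(0)})\ge\mathbb E\tilde F(\mathbf x^{(0)})\ge(1-\gamma)\tilde F(\mathbf x^{(L)})\ge(1-\gamma)^2F(\mathbf x^{(L)}).$$

Since $2^{-L}\le\gamma/q$, condition (1) gives $\mathbf x^{(L)}\ge(1-\gamma)\mathbf y$. Hence $F(\mathbf x^{(L)})\ge(1-\gamma)F(\mathbf y)$. Finally, $\mathbf x^{(0)}$ is the indicator vector of the set selected at position $t$, and $(1-\gamma)^3\ge1-\varepsilon$. ∎

### G. Proof of Theorem 3

**The uniform distribution.** Identify the workers with the $n$ positive literals, and apply Lemma 4 with $K=n$ and $h=f$. The random set $A$ takes at most $(n+1)|\mathcal Z(n,\delta)|$ values. As in the proof of Lemma 1, replace its law by the uniform distribution on a list $\mathcal R$ within total variation distance $\delta$. This list does not depend on $f$, and it has length $n^{O(\delta^{-2}\log(1/\delta))}$.

The function $\varphi$ is nonnegative and concave on $[-1,1]$, so

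$$(1-|\tau|)\varphi(0)\le\varphi(\tau)\le(1+|\tau|)\varphi(0).$$

By (F4) we may take $M=4\varphi(0)$. Lemma 4 then shows that the average of $f$ over $\mathcal R$ lies between $(1-\sqrt{2\delta}-12\delta)\varphi(0)$ and $(1+21\delta)\varphi(0)$. So, for every nonnegative submodular $f$, this average is within a factor $1\pm12\sqrt\delta$ of $F(\frac12\mathbf 1)$. Set $\delta=1/\lceil48L/\varepsilon\rceil^2$, so that $12\sqrt\delta\le\varepsilon/(4L)$.

**Dyadic marginals.** Round each $p_u$ to a nearest multiple $p'_u$ of $2^{-L}$. For sets $X_1,\dots,X_L$, define

$$R(X_1,\dots,X_L)=\Big\{u:\ \sum_{j:\,u\in X_j}2^{-j}\ge1-p_u'\Big\}.$$

If the $X_j$ are independent uniform subsets of $\mathcal N$, then $\mathbb Ef(R)=F(\mathbf p')$.

If all arguments except $X_j$ are fixed, then $R=B\cup(X_j\cap C)$ for some fixed sets $B$ and $C$. So $f(R)$ is a nonnegative submodular function of $X_j$. We may therefore replace the $X_j$, one at a time, by independent uniform samples from $\mathcal R$. Each replacement multiplies the expectation by a factor within $1\pm\varepsilon/(4L)$.

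The final list consists of the sets $R(X_1,\dots,X_L)$ for all tuples in $\mathcal R^L$. It has the stated length. The average of $f$ over it lies between $(1-\varepsilon/4)F(\mathbf p')$ and $e^{\varepsilon/4}F(\mathbf p')$.

**The rounding error.** Integral coordinates of $\mathbf p$ are unchanged. For the others, $|p_u-p_u'|\le\varepsilon/(32q)$, and each of $p_u$, $1-p_u$, $p_u'$ and $1-p_u'$ is at least $1/(2q)$.

Couple product sets $Y$ and $Y'$ with marginals $\mathbf p$ and $\mathbf p'$ by using the same independent uniform variable for each worker. Given $Y$, each worker changes membership in $Y'$ with probability at most $\varepsilon/16$. So every threshold in $(\varepsilon/16,\,1-\varepsilon/16)$, applied to the vector $\mathbb E[\mathbf 1_{Y'}\mid Y]$, returns $Y$. By (F3) and the nonnegativity of $f$,

$$\mathbb E[f(Y')\mid Y]\ge\hat f\big(\mathbb E[\mathbf 1_{Y'}\mid Y]\big)\ge(1-\varepsilon/8)f(Y).$$

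The same argument applies with $Y$ and $Y'$ exchanged. Thus each of $F(\mathbf p)$ and $F(\mathbf p')$ is at least $1-\varepsilon/8$ times the other. Combining the two errors proves the theorem. ∎

### H. Proof of Theorem 4

Put

$$\lambda=\log q,\qquad\Gamma=2\log(3\lambda),\qquad s=\Big\lfloor\frac{\alpha\lambda}{8\Gamma}\Big\rfloor,\qquad B=\frac{\Gamma s^2}2,\qquad\ell=\min\{k,\lfloor B/\lambda\rfloor\}.$$

As $q\to\infty$, we have $B/\lambda=(1+o(1))\,\alpha^2\lambda/(256\log\lambda)$. So, for large $q$,

$$1\le\ell\le s\le\lambda<q,\qquad\Gamma s\ge\log18,\qquad\ell\ge\min\Big\{k,\frac{\alpha^2\lambda}{300\log\lambda}\Big\}.\tag{10}$$

Let $W$ consist of the $\ell q$ workers least likely to lie in $S$. Then $\mathbb E|S\cap W|\le2\ell$. Let $\mathcal A$ be the family of subsets of $W$ of size at most $s$. We write $A+u$ for $A\cup\{u\}$.

**Step 1: weights.** Let $w_0$ be the measure on $\mathcal A$ obtained by adding three parts:

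- mass $1/3$ on $\emptyset$;
- mass $1/3$ spread uniformly over $\mathcal A$;
- mass $1/(3m)$ on each possible value of $S\cap W$ that lies in $\mathcal A$.

It is positive everywhere and has total mass at most $1$.

For a positive measure $w$ on $\mathcal A$, define two new measures. The first deletes a random element:

$$(Dw)(A)=\frac1{|A|+1}\sum_{u\in W\setminus A}w(A+u)\quad\text{if }|A|<s,$$

with $(Dw)(A)=0$ if $|A|=s$. The second joins two conditionally independent extensions of the same set:

$$(Gw)(C)=\sum_{(A,u,v)}\frac{w(A+u)\,w(A+v)}{(|A|+1)^2\,(Dw)(A)}.$$

Here $C\in\mathcal A$, and the sum is over all triples with $u,v\notin A$, $u\ne v$ and $A+u+v=C$.

The mass of $Dw$ is at most that of $w$. For a fixed $A$, the terms defining $Gw$ sum to at most $(Dw)(A)$, so the mass of $Gw$ is also at most that of $w$. Hence $w\mapsto(w_0+Dw+Gw)/3$ is a continuous map of the compact convex set $\{w:\ w\ge w_0/3,\ \sum_Aw(A)\le1\}$ into itself. By Brouwer's theorem, it has a fixed point $w$.

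The fixed point satisfies $w\ge Dw/3$ and $w\ge Gw/3$. So, for distinct $u,v\notin A$, and whenever the sets involved lie in $\mathcal A$,

$$w(A)\ge\frac{w(A+u)}{3s},\qquad w(A+u+v)\,w(A)\ge\frac{w(A+u)\,w(A+v)}{9s^2}.\tag{11}$$

**Step 2: the utility.** For $A\in\mathcal A$, put

$$f_0(A)=\log\frac{w(\emptyset)}{w(A)}+\Gamma\sum_{i=0}^{|A|-1}(s-i).$$

Then $f_0(\emptyset)=0$. Since $\log(3s)\le\Gamma/2$, the first inequality in (11) gives

$$f_0(A+u)-f_0(A)\ge\Gamma\big(s-|A|-\tfrac12\big)>0\qquad\text{for }|A|<s.$$

Summing these increments shows that $f_0(A)\ge B$ whenever $|A|=s$.

By the second inequality in (11), the second differences of the logarithmic term are at most $\Gamma$. Those of the other term equal $-\Gamma$. Hence

$$f_0(A+u+v)+f_0(A)\le f_0(A+u)+f_0(A+v)\qquad\text{for }|A|\le s-2.\tag{12}$$

For $A\subseteq W$, let $f(A)=\min\{f_0(A),B\}$ if $|A|\le s$, and $f(A)=B$ otherwise. This function is monotone. It also satisfies the inequality in (12) for every $A$:

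- If $f(A+u)$ or $f(A+v)$ equals $B$, the inequality follows from monotonicity.
- Otherwise $|A|\le s-2$, and the inequality follows from (12).

So $f$ is submodular. Extend it to $\mathcal N$ by $f(A)=f(A\cap W)$.

**Step 3: the value of $S$.** Let $A$ be a possible value of $S\cap W$. If $|A|\le s$, then $w(A)\ge1/(9m)$, so $f(A)\le\log(9m)+\Gamma s|A|$. The same bound holds if $|A|>s$, because then $B\le\Gamma s|A|$. Therefore

$$\mathbb Ef(S)\le\log(9m)+2\Gamma s\ell\le\log(9m)+\alpha\ell\lambda/4.\tag{13}$$

**Step 4: the optimum.** Select a uniform $\ell$-subset $A$ of $W$ together with a uniform $(k-\ell)$-subset of $\mathcal N\setminus W$. Every worker is selected with probability $1/q$, so this distribution is fair.

The measure $w$ has mass at most $1$. By Markov's inequality, with probability at least $1/2$,

$$w(A)\le2\Big/\binom{\ell q}\ell\le2q^{-\ell}.$$

Also $w(\emptyset)\ge1/9$. On this event, $f_0(A)\ge\ell\lambda-\log18+\Gamma s\ge\ell\lambda$. Since $B\ge\ell\lambda$, we conclude that $U_{\rm opt}\ge\ell\lambda/2$.

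The assumption $\mathbb Ef(S)\ge\alpha U_{\rm opt}$ and (13) now give $\log(9m)\ge\alpha\ell\lambda/4$. The theorem follows from (10). ∎

### I. Proof of Proposition 1

We follow the construction of [14]. Put $a=2k/q$, $b=4k/\sqrt q$ and $j_0=\lfloor\sqrt q\rfloor$. By the Chernoff bound for sampling without replacement, a uniform $k$-set meets a fixed $k$-set in more than $a$ elements with probability at most $e^{-k/(3q)}$. So, with probability $1-o(1)$, all pairwise intersections of the $S_t$ have size at most $a$. Assume this event.

For $A\subseteq\mathcal N$ and $J\subseteq\{1,\dots,T\}$, define

$$\kappa(A,J)=\Big|A\cup\bigcup_{t\in J}S_t\Big|-(k-b)|J|,\qquad f(A)=\min\Big\{k,\ \min_{|J|\le j_0}\kappa(A,J)\Big\}.$$

The function $\kappa$ is a coverage function minus a modular function, so it is jointly submodular in $(A,J)$. For $|J|\le2j_0$, inclusion–exclusion gives

$$\kappa(A,J)\ge\kappa(\emptyset,J)\ge b|J|-a|J|^2/2\ge b|J|/2.\tag{14}$$

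In particular $f(\emptyset)=0$. Clearly $f$ is monotone.

To check submodularity, take sets $A$ and $A'$. If either has value $k$, the inequality follows from monotonicity. Otherwise, let $J$ and $J'$ be their minimizers. Then $f(A\cap A')\le\kappa(A\cap A',J\cap J')$. Also $f(A\cup A')\le\kappa(A\cup A',J\cup J')$: this holds by definition if $|J\cup J'|\le j_0$, and otherwise (14) makes the right side at least $k$. Adding the two inequalities and using the submodularity of $\kappa$ shows that $f$ is a utility.

For every $t$, we have $f(S_t)\le\kappa(S_t,\{t\})=b$. On the other hand, a fresh uniform $k$-set $A$ meets every $S_t$ in at most $a\le b/2$ elements with probability $1-o(1)$. In that case, (14) gives $\kappa(A,J)\ge k+\kappa(\emptyset,J)-a|J|\ge k$ for all $|J|\le j_0$, so $f(A)=k$. The uniform distribution on $k$-sets is fair, and hence $U_{\rm opt}\ge(1-o(1))k$. ∎
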